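# A short proof of the signal-to-noise formula for posterior predictive evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Domke expressed the signal-to-noise ratio (SNR) of the simple Monte Carlo estimator of a predictive density in two ways, through KL divergences and through log-normalizers. We derive their theorem from a single cancellation: a certain ratio of three posterior densities is constant. Averaging this constant gives the SNR, and averaging its logarithm gives the divergences. The proof uses no auxiliary lemmas and allows likelihoods that vanish or are unbounded. The versions for approximate inference and conjugate models follow by substitution.

## 1 Introduction

Bayesian models are often scored by the density they assign to held-out data. Fix a prior $p(z)$, training data $\mathcal D$, test data $\mathcal D^*$, and a density $q_{\mathcal D}$ that equals or approximates the posterior. The predictive posterior density and its Monte Carlo estimator are

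$$\mathrm{PPD}=\int p(\mathcal D^*|z)\,q_{\mathcal D}(z)\,dz,\qquad R_K=\frac1K\sum_{k=1}^K p(\mathcal D^*|z_k),\tag{1}$$

where $z_1,\dots,z_K$ are independent draws from $q_{\mathcal D}$. The main theorem of Agrawal and Domke [1, Theorem 1] determines $\mathrm{SNR}(R_K)=\mathbb E[R_K]/\sqrt{\mathbb V[R_K]}$ from the posteriors $p_0,p_1,p_2$ obtained by adding zero, one and two copies of $\mathcal D^*$ to $\mathcal D$. Their proof computes moments and divergences separately, through four lemmas and a corollary, and then compares the answers.

A small example suggests a more direct route. Let $p_0=\mathcal N(0,1)$, and take one test point $y$ with likelihood $\mathcal N(y|z,1)$. Then $p_1=\mathcal N(y/2,1/2)$ and $p_2=\mathcal N(2y/3,1/3)$, and

$$\frac{p_1(z)^2}{p_0(z)\,p_2(z)}=\frac{2}{\sqrt3}\,e^{y^2/6}\qquad\text{for every }z.$$

This ratio is constant in every model, for the same reason that Besag's candidate's formula holds [4]. Nielsen and Nock [7] use this fact to compute Bhattacharyya distances. How much of the SNR theorem does it explain?

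Our first contribution (Section 2) is to show that it explains all of it. The three quantities that the theorem equates are three ways of reading this one constant.

Our second contribution (Section 3) is to obtain the results for approximate inference and conjugacy as special cases. Each of them has its own proof in [1].

## 2 Analysis with exact inference

Here $q_{\mathcal D}(z)=p(z|\mathcal D)$. Datasets are added as multisets, and densities are taken with respect to any $\sigma$-finite measure $dz$. An estimator with positive mean and zero variance has SNR $+\infty$. Write

$$V(\mathcal D)=\log\int p(\mathcal D|z)\,p(z)\,dz,\qquad p_j(z)=p(z|\mathcal D+j\mathcal D^*),\quad j=0,1,2.$$

As in [1], the statement presupposes that these three posteriors exist, meaning that each $V(\mathcal D+j\mathcal D^*)$ is finite.

**Theorem 1** (Agrawal and Domke [1, Theorem 1]). *Suppose that observations are conditionally independent given $z$ and that inference is exact. Then $\mathrm{SNR}(R_K)=\sqrt K/\sqrt{e^{2\delta}-1}$, where*

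$$\delta=\tfrac12\mathrm{KL}(p_1\|p_0)+\tfrac12\mathrm{KL}(p_1\|p_2)\tag{2}$$

*and also*

$$\delta=\frac{V(\mathcal D)+V(\mathcal D+2\mathcal D^*)}{2}-V(\mathcal D+\mathcal D^*).\tag{3}$$

The complete proof is in Appendix B. The idea is that $p_1^2$ and $p_0p_2$ each contain the prior twice, the training likelihood twice and the test likelihood twice. Only the normalizers survive in their ratio, so with $\delta$ as in eq. (3),

$$\frac{p_1(z)}{p_0(z)}\cdot\frac{p_1(z)}{p_2(z)}=e^{2\delta}.\tag{4}$$

This identity can be averaged in two ways.

1. Averaging its logarithm under $p_1$ gives the two divergences in eq. (2).
2. Averaging the identity itself under $p_2$ gives $\int p_1^2/p_0$, the second moment of $R_1/\mathrm{PPD}$.

Neither divergence is evaluated on its own. Eq. (4) also lets one find $\delta$ by evaluating three densities at any convenient point, as in [7].

> **Example.** Let $p_0=\mathcal N(\mu,H^{-1})$ on $\mathbb R^d$. Let the test likelihood be proportional to $\exp\left(-\frac m2(z-\mu-v)^\top H(z-\mu-v)\right)$, so that $v$ is the mismatch and $m>0$ is the relative size of the test data. Then $p_j$ has precision $(1+jm)H$ and mean $\mu+\frac{jm}{1+jm}v$. Setting $z=\mu$ in eq. (4) gives
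>
> $$\delta=\frac d2\log\frac{1+m}{\sqrt{1+2m}}+\frac{m^2}{2(1+m)(1+2m)}\,v^\top Hv.$$
>
> This is the dependence on dimension, test size and mismatch found in [1, Proposition 2 and Theorem 6].

## 3 Analysis with approximate inference

Now let $q_{\mathcal D}$ be any density. It is the exact posterior of a model that has prior $q_{\mathcal D}$ and no training data, so Theorem 1 already covers it.

**Theorem 2** ([1, Theorem 4]). *Suppose that $Z_j=\log\int p(\mathcal D^*|z)^jq_{\mathcal D}(z)\,dz$ is finite for $j=1,2$, and put $q_j(z)=e^{-Z_j}p(\mathcal D^*|z)^jq_{\mathcal D}(z)$. Then $\mathrm{SNR}(R_K)=\sqrt K/\sqrt{e^{2\delta}-1}$, where*

$$\delta=\tfrac12\mathrm{KL}(q_1\|q_{\mathcal D})+\tfrac12\mathrm{KL}(q_1\|q_2)=\tfrac12Z_2-Z_1.$$

For conjugate models, take a likelihood and a family of normalized densities of the form

$$p(y|z)=h(y)\,e^{T(y)^\top\phi(z)-A(z)},\qquad s_\xi(z)=e^{\xi^\top(\phi(z),\,-A(z))-B(\xi)},$$

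with $h>0$ at the observed points. Put $U(\mathcal D)=\left(\sum_{y\in\mathcal D}T(y),\,|\mathcal D|\right)$.

**Corollary 3** ([1, Corollaries 3 and 5]). *Let $q_{\mathcal D}=s_\eta$ and $u=U(\mathcal D^*)$, with $B$ finite at $\eta$, $\eta+u$ and $\eta+2u$. Then $\mathrm{SNR}(R_K)=\sqrt K/\sqrt{e^{2\delta}-1}$, where*

$$\delta=\tfrac12\mathrm{KL}(s_{\eta+u}\|s_\eta)+\tfrac12\mathrm{KL}(s_{\eta+u}\|s_{\eta+2u})=\frac{B(\eta)+B(\eta+2u)}2-B(\eta+u).$$

*Exact inference with prior $s_{\xi_0}$ is the case $\eta=\xi_0+U(\mathcal D)$.*

Both substitutions are checked in Appendix C.

## 4 Discussion

**Conclusions.** The SNR, the divergences and the log-normalizers agree because each determines the constant in eq. (4). That identity replaces the general moment formula, the expansion of each divergence into log-likelihoods and normalizers, and the matching of those expansions in [1]. Beyond Bayes' rule and the variance of an average, the proof uses only $\log t\ge1-1/t$, to justify splitting an integral.

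**Limitations.** The statements are those of [1], and the identity (4) is known. What we add is the reduction of the whole theorem to that identity. Our numbering and comparisons refer to the preprint [1]; we have not examined the proofs in its proceedings version [2].

**Related Works.** Known results on importance sampling [3] and on geometric mixtures [6, 9] each supply one half of Theorem 1. Appendix A compares them with the present argument.

## References

[1] A. Agrawal and J. Domke. Understanding and mitigating difficulties in posterior predictive evaluation. arXiv:2405.19747, 2024.

[2] A. Agrawal and J. Domke. Understanding the difficulties of posterior predictive estimation. *ICML*, PMLR 267:662–702, 2025.

[3] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3), 2017. arXiv:1511.06196.

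[4] J. Besag. A candidate's formula: a curious result in Bayesian prediction. *Biometrika*, 76(1):183, 1989.

[5] S. Chib. Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association*, 90(432):1313–1321, 1995.

[6] F. Nielsen. On a generalization of the Jensen–Shannon divergence and the JS-symmetrization of distances relying on abstract means. arXiv:1904.04017, 2019.

[7] F. Nielsen and R. Nock. Cumulant-free closed-form formulas for some common (dis)similarities between densities of an exponential family. arXiv:2003.02469, 2020.

[8] D. Sanz-Alonso and Z. Wang. Bayesian update with importance sampling: required sample size. arXiv:2009.10831, 2020.

[9] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7), 2014. arXiv:1206.2459.

## A Related Works

Besag [4] writes a predictive density as a likelihood times a ratio of posteriors, evaluated at an arbitrary parameter value. Chib [5] uses the same principle for marginal likelihoods. Eq. (4) is the quotient of Besag's formula for two successive copies of $\mathcal D^*$.

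Nielsen and Nock [7, eqs. (41)–(44)] state the analogue of eq. (4) for exponential families. In their terms, $\delta$ is the Bhattacharyya distance between $p_0$ and $p_2$. This is the closest earlier idea to our proof. They evaluate the identity at a point to obtain closed forms, whereas we average it to obtain the variance and the divergences.

Nielsen [6, Theorem 8] proves the analogue of the equality between eqs. (2) and (3) in exponential families, using Bregman divergences and the gradient of the log-normalizer. Van Erven and Harremoës [9, Theorem 30] express a Rényi divergence as an infimum of weighted sums of two KL divergences. Our first average is the classical geometric-mean cancellation behind these results. Applied directly, it needs neither differentiation nor minimization.

Agapiou et al. [3, eqs. (2.2) and (2.4)] review the standard relation between the second moment of importance weights and the $\chi^2$ divergence, which underlies our last step. Sanz-Alonso and Wang [8] evaluate that moment for Gaussian models such as those in our examples.

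One could therefore assemble Theorem 1 from [3] together with [6] or [9]. That route still treats the variance and the divergences separately, and it imports a more general theorem for the latter. The proof below uses none of these results.

## B Proof for Theorem 1

*Proof.* Define $\delta$ by eq. (3). By Bayes' rule and conditional independence,

$$p_j(z)=p(z)\,p(\mathcal D|z)\,p(\mathcal D^*|z)^j\,e^{-V(\mathcal D+j\mathcal D^*)},\qquad j=0,1,2.$$

All three densities are positive on $S=\{p_1>0\}$, and $p_1,p_2$ vanish off $S$. On $S$, the factors that depend on $z$ cancel to give eq. (4):

$$\frac{p_1}{p_0}\cdot\frac{p_1}{p_2}=e^{2\delta}.$$

Integrate its logarithm against $p_1$, and integrate the identity itself against $p_2$:

$$\mathrm{KL}(p_1\|p_0)+\mathrm{KL}(p_1\|p_2)\overset{(a)}{=}2\delta,\qquad\qquad\int_S\frac{p_1^2}{p_0}\,dz\overset{(b)}{=}e^{2\delta}.$$

The integral in (a) may be split because each $p_1\log(p_1/p_j)$ is bounded below by the integrable function $p_1-p_j$. This proves eq. (2).

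By Bayes' rule again, $R_1/\mathrm{PPD}=p_1(z_1)/p_0(z_1)$ with $z_1\sim p_0$. This variable has mean $1$ and, by (b), second moment $e^{2\delta}$. The average $R_K/\mathrm{PPD}$ of $K$ independent copies thus has mean $1$ and variance $(e^{2\delta}-1)/K$, so $\mathrm{SNR}(R_K)=\sqrt K/\sqrt{e^{2\delta}-1}$. ∎

**Note on the hypotheses.** Independence enters only through $p(\mathcal D+j\mathcal D^*|z)=p(\mathcal D|z)\,p(\mathcal D^*|z)^j$. Points within a dataset may therefore be dependent, as the appendix of [1] also permits. If $V(\mathcal D+2\mathcal D^*)=+\infty$ while the other two values are finite, then $p_2$ does not exist and eq. (2) has no meaning. In that case $\mathbb E[R_1^2]=\infty$, and eq. (3) still gives the correct SNR of zero.

## C Proofs for Theorem 2 and Corollary 3

*Proof of Theorem 2.* Apply Theorem 1 with prior $q_{\mathcal D}$ and an empty training set. The estimator in eq. (1) is unchanged. The three posteriors are $q_{\mathcal D},q_1,q_2$, and their log-normalizers are $0,Z_1,Z_2$. ∎

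*Proof of Corollary 3.* Multiplying $s_\eta$ by $p(\mathcal D^*|z)^j$ gives

$$q_j=s_{\eta+ju},\qquad Z_j=B(\eta+ju)-B(\eta)+j\sum_{y\in\mathcal D^*}\log h(y).$$

Substitute these into Theorem 2. The terms involving $h$ cancel in $\frac12Z_2-Z_1$. Likewise, multiplying the prior $s_{\xi_0}$ by $p(\mathcal D|z)$ shows that the exact posterior is $s_{\xi_0+U(\mathcal D)}$. ∎
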